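\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\Z}{\mathbb{Z}}

\title{A $1+1/n+O(1/n^2)$ APPROXIMATION ALGORITHM\\ FOR METRIC TTP(2)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TTP(2) asks for a double round-robin tournament of minimum total travel in
which home stands and road trips have at most two games. For metric distances
and every even number $n\ge4$ of teams, we give a deterministic $O(n^3)$ time
algorithm with approximation ratio $1+1/n+O(1/n^2)$. For sufficiently large
$n$, this improves the best published ratios, about $1+3/n$ for even $n/2$ and
$1+5/n$ for odd $n/2$. Our schedule also exceeds the independent lower bound by
at most two traveling salesman tours plus a constant multiple of the mean
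distance. This gives the ratio $1+O(n^{-3/2})$ in the Euclidean plane when the
diameter is within a constant factor of the mean distance. We further show that
the optimum can be $1+5/(6n)-O(n^{-3/2})$ times the independent lower bound or
more.
\end{abstract}

\section{INTRODUCTION}

How little the teams of a league can travel is a basic question of sports
scheduling. Easton et al.\ (2001) formalized it as the traveling tournament
problem, and Van Bulck et al.\ (2026) survey the work done since. We begin with
the version studied here.

Let $T$ be a set of $n\ge4$ teams, with $n$ even, and let $d_{ij}\ge0$ be the
distance between the venues of $i$ and $j$. Distances are always assumed to be
{\it metric}: they are symmetric and obey the triangle inequality. A double
round-robin tournament has $N:=2n-2$ slots. Every team plays once in each slot,
and plays exactly once at the venue of every other team. A maximal sequence of
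consecutive away games of a team is a {\it trip}, and one of home games is a
{\it home stand}. On a trip, the team leaves its own venue, passes through the
venues of its opponents in order, and comes back.

\medskip\noindent
{\bf Problem TTP(2)}\\
{\bf Input:} The teams $T$ and metric distances $(d_{ij})$.\\
{\bf Output:} A double round-robin tournament of minimum total trip length,
subject to\\
C1. (at-most) every trip and every home stand has one or two games;\\
C2. (no-repeater) no two teams meet in consecutive slots.
\medskip

Thielen and Westphal (2012) obtained the ratio $1+16/n$ for even $n/2$, and
Xiao and Kou (2016) lowered it to about $1+4/n$. For odd $n/2$, Imahori (2021)
obtained $1+24/n$ and, independently, Zhao and Xiao (2021) obtained about
$1+12/n$. The best published ratios are those of Zhao and Xiao (2022):
$1+3/n-O(1/n^2)$ for even $n/2$ and $1+5/n-O(1/n^2)$ for odd $n/2$. Kanaya and
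Takazawa (2023) gave a faster deterministic algorithm with ratio $1+9/n$ for
odd $n/2$.

We reduce the coefficient of $1/n$ to one, by a single construction for both
parities. Put $s(i):=\sum_{j\ne i}d_{ij}$ and $\Delta:=\sum_i s(i)$. Let $M$ be
a minimum weight perfect matching on $T$, with weight $d(M)$, and let $\tau$ be
the length of a shortest Hamilton cycle. The quantity
$\LB:=\Delta+n\cdot d(M)$ is the {\it independent lower bound}.

\begin{theorem}\label{main}
For every metric instance of TTP(2), a feasible tournament of length at most
\[
 \LB+\min\{\Delta/n,\ 2\tau\}+O(\Delta/n^2)
\]
can be found deterministically in $O(n^3)$ time. In particular, the
approximation ratio is $1+1/n+O(1/n^2)$. It is $1+O(n^{-1-1/b})$ if the venues
lie in a Euclidean space of fixed dimension $b$ and their diameter is at most a
fixed multiple of their mean distance.
\end{theorem}

The constant in $O(\Delta/n^2)$ is absolute but very large, so the improvement
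is asymptotic and does not concern leagues of practical size. Our second result
shows that no comparison with $\LB$ can bring the coefficient below $5/6$.

\begin{theorem}\label{gap}
For every even $n\ge4$ there is a metric instance with $\LB>0$ in which every
feasible tournament has length at least
$\bigl(1+\frac{5}{6n}-O(n^{-3/2})\bigr)\LB$.
\end{theorem}

\section{LOWER BOUNDS}

We call the edges of $M$ {\it pairs}, and the two teams of a pair {\it
partners}. Campbell and Chen (1976) showed that team $i$ travels at least
$s(i)+d(M)$. This is the length of its {\it ideal itinerary}, which has a
one-game trip to its partner and a two-game trip to each other pair. Summing
over the teams, every feasible tournament has length at least
$\LB\ge\Delta$. Thielen and Westphal (2012) proved that $\LB$ is not attained
in general. Theorem~\ref{gap}, which we now prove, is a quantitative form of
their result. Its proof is not needed in later sections.

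\paragraph{The instance}
Let partners be at distance $0$ and all other teams at distance $1$; Zhao and
Xiao (2022) used this instance to show that their analysis is tight. Here
$\LB=n(n-2)$. A game is {\it foreign} if its teams are not partners. A trip is
{\it good} if it belongs to the ideal itinerary, and {\it bad} otherwise. The
length of a trip is its number of foreign games, plus one if it is bad. It thus
suffices to find $5n/6-O(\sqrt n)$ bad trips in any feasible tournament.

For each foreign game of a bad trip, put a {\it host mark} on the home team. If
it is the only foreign game of the trip, also put a {\it guest mark} on the
away team. A mark is dated by the slot of its game. Each bad trip creates two
marks. Partners have equally many host marks, one for each outside team that
does not visit them by a good trip. Every team has an even number of guest
marks, since it plays $n-2$ foreign away games. So each pair has an even number
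of marks.

Suppose that $a$ plays at its partner $b$ in slot $t$, and that
$t+\varepsilon$ is a slot, where $\varepsilon=\pm1$. Then the pair has a mark
dated $t+\varepsilon$. Indeed, if $a$ is away in that slot, it gets a guest
mark. If it hosts a team on a bad trip, it gets a host mark. Otherwise, by C2,
it hosts an outside team on a good trip, and that team is at $b$ in slot
$t+2\varepsilon$. By C1, $b$ then makes a foreign one-game trip in slot
$t+\varepsilon$ and gets a guest mark. If the two games between $a$ and $b$ are
two slots apart, this last case cannot occur in the slot between them, so that
slot has a mark on each of $a$ and $b$.

Call a pair {\it light} if it has fewer than four marks. By the above, a light
pair has exactly two marks, dated $2$ and $N-1$, and its own games are in slots
$1$ and $N$. Name its teams so that $a$ is away in slot $1$ and $b$ in slot $N$.

\paragraph{Counting light pairs}
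Suppose that both marks are guest marks, necessarily on the same team. If this
team is $b$, it has a one-game trip in slot $2$, a trip in slots $N-1,N$, and
$(n-4)/2$ two-game trips in between. The $(n-2)/2$ home stands in between
contain $n-2$ games, so the home-away pattern of $b$ is determined. The case of
$a$ is symmetric under reversal of time. Two teams with the same pattern cannot
meet, so there are at most two such pairs.

Let $g$ be the number of other light pairs. In such a pair, each team has one
host mark and no guest mark. Hence all outside teams but one visit the pair by
a good trip. Also, each of $a,b$ has $n/2$ home stands, exactly one of which
has a single game. Let this game be in slot $\alpha$ for $a$ and $\beta$ for
$b$. Modulo $4$ we have $\alpha\equiv2$, $\beta\equiv1$, and the following
residues.
\begin{center}
\begin{tabular}{l|cc|cc}
 & $a$ before $\alpha$ & $a$ after $\alpha$ & $b$ before $\beta$ & $b$ after $\beta$\\ \hline
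home slots & $2,3$ & $1,2$ & $1,2$ & $0,1$\\
first slots of two-game trips & $0$ & $3$ & $3$ & $2$
\end{tabular}
\end{center}
Consequently, a good two-game trip to this pair that starts in slot $t$
satisfies
\begin{equation}\label{times}
 t\equiv2\Rightarrow t<\min\{\alpha,\beta\},\qquad
 t\equiv3\Rightarrow \beta<t<\alpha,\qquad
 t\equiv0\Rightarrow t>\alpha .
\end{equation}
In each of these cases the first host is determined, so at most one such trip
starts in slot $t$.

Number these pairs $P_i=\{a_i,b_i\}$ so that $\alpha_1\le\dots\le\alpha_g$; we
may assume $g\ge3$. At least $g-2$ of the teams $b_2,\dots,b_g$ visit $P_1$ by
good trips. By the table and (\ref{times}), these trips start before $\alpha_1$
and at least four slots apart. Hence $\alpha_1\ge4(g-3)$.

If $j<i$, a good trip of $a_i$ to $P_j$ cannot start at $t\equiv3$, as that
would need $\alpha_i<t<\alpha_j$. So it starts at some $t\equiv0$ with
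$\alpha_j<t<\alpha_i$. Give it weight $\max\{0,D-(i-j)\}$, where
$D=\lceil\sqrt g\rceil$. For each $j$ at most one such trip is missing, so the
total weight is at least $(g-D)D(D-1)/2-gD$. If $c$ trips of positive weight
start in one slot, their indices $i$ are distinct, their indices $j$ are
distinct, and every $j$ is below every $i$. The differences $i-j$ then sum to
at least $c^2$, and the weights to at most $cD-c^2\le D^2/4$. There are
$(N-\alpha_1)/4$ possible starting slots, so
$(N-\alpha_1)/4\ge2g-O(\sqrt g)$.

Together the two estimates give $g\le n/6+O(\sqrt n)$. The number of bad trips
is at least
\[
 \tfrac12\bigl(4\cdot n/2-2(g+2)\bigr)\ge 5n/6-O(\sqrt n),
\]
which proves Theorem~\ref{gap}.

\section{ALGORITHM}

Like Thielen and Westphal (2012) and Imahori (2021), we apply the circle method
to the pairs of $M$. The idea of charging surplus travel to a Hamilton cycle is
also found in Imahori (2021), and averaging over numberings of the pairs is
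used by Zhao and Xiao (2022). The main new ingredient is a schedule for a group
of four teams in which every trip to an outside team is ideal and only two of
the four teams have any surplus.

These groups do not fill the calendar exactly. We complete it with a constant
number of {\it helper} teams, inserted in the manner of the prolongation of a
Latin square along transversals (see D\'enes and Keedwell, 1974). We often use
K\H{o}nig's theorem: a regular bipartite multigraph splits into perfect
matchings. Equivalently, a nonnegative integer square matrix whose line sums
are all equal is a sum of permutation matrices.

\subsection{Helpers and units}\label{numbering}

We fix a large constant $m$, then a large constant $B_0$, and assume that $n$
is large in terms of both. Choose $k\in\{1,\dots,8\}$ with
$6k\equiv n\pmod{16}$. There is $B\in\{B_0,\dots,B_0+29\}$ such that
\[
 n=4\ell+z,\qquad \ell=60L\ \text{ with $L$ odd},\qquad
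 z=z_0+16B,\qquad z_0=256m+6k .
\]
The $z$ helpers consist of a {\it core} of $z_0$ teams and $B$ {\it crews} of
$16$ teams. The core takes care of the places left open by the circle method.
The crews create long intervals in which helpers play only each other.

For pairs $P\ne Q$, let $d(P,Q)$ be the sum of the four distances between them.
Starting with all pairs, repeatedly discard one whose total distance to the
remaining pairs is largest, until $z/2$ pairs remain. These are the helpers.
The average of $d(P,Q)$ never increases in this process, so
\begin{equation}\label{helpers}
 2\sum_{\{P,Q\}\text{ helper pairs}}d(P,Q)\le\frac{z(z-2)}{n(n-2)}\,\Delta .
\end{equation}

The other $4\ell$ teams are {\it regular}. For regular pairs $P=\{p,p'\}$ and
$Q=\{q,q'\}$ put
\[
 \gamma(P,Q):=d_{pq}+d_{p'q'}-d_{pp'}-d_{qq'},
\]
where the teams are named so that this value is smallest. Compute a perfect
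matching on the $2\ell$ regular pairs of minimum $\gamma$-weight $\Gamma$. Each
of its edges is a {\it unit} of four teams. Number the units
$U=0,\dots,\ell-1$.

\subsection{The schedule of a unit}

A team has {\it phase} $\rho$ in an interval of slots if it is at home there
exactly in the slots congruent to $\rho$ or $\rho+1$ modulo $4$. Each unit has
a {\it switching slot} $f\equiv1\pmod4$ with $5\le f\le N-5$, fixed below. The
teams $p,p',q,q'$ have phases $2,0,1,3$ up to slot $f$, and phases $1,3,0,2$
from slot $f+1$ on. They play the eight {\it local games} shown in
Fig.~\ref{unit}.

\begin{figure}[ht]
\centering
\begin{tabular}{c|cc|ccccc|ccc}
 & $1$ & $2$ & $f-2$ & $f-1$ & $f$ & $f+1$ & $f+2$ & $N-2$ & $N-1$ & $N$\\ \hline
$p$  & $q$A & H & H & $q'$A & $p'$A & H & A & A & H & $p'$H\\
$p'$ & H & A & A & H & $p$H & $q'$A & H & H & $q$A & $p$A\\
$q$  & $p$H & H & A & A & $q'$H & A & A & H & $p'$H & $q'$A\\
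$q'$ & A & A & H & $p$H & $q$A & $p'$H & H & A & A & $q$H
\end{tabular}
\caption{Home (H) and away (A) games of a unit. Opponents are shown for the
local games.}
\label{unit}
\end{figure}

{\it Step} $t$, for $1\le t\le N-2$, consists of slots $t$ and $t+1$. A {\it
visit} $x\to S$ in step $t$ means that team $x$ plays at one member of the pair
$S$ (the first host) in slot $t$, and at the other (the second host) in slot
$t+1$. In every step except $f-1$ and $f$, one team of the unit {\it travels},
that is, makes a visit, and one of its pairs is {\it offered}, that is,
receives a visit. With $\kappa=t$ for $t\le f-2$ and $\kappa=t+1$ for
$t\ge f+1$, the roles are as follows.
\begin{center}
\begin{tabular}{l|cccc}
$\kappa \bmod 4$ & 1 & 2 & 3 & 0\\ \hline
traveler & $q'$ & $p'$ & $q$ & $p$\\
first and second host & $p',p$ & $q,q'$ & $p,p'$ & $q',q$
\end{tabular}
\end{center}
These roles agree with the phases, and they use each nonlocal game of each team
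exactly once. It remains to match travelers to offers in every step. A regular
team must visit each pair outside its unit once, and in addition $q$ and $q'$
must visit $P$. A helper must visit each regular pair once.

\subsection{The circle method}\label{circle}

Cut the steps $4,\dots,N-3$ into $2\ell+z/2-2$ {\it rounds} of four steps. The
steps of a round have residues $r=0,1,2,3$ modulo $4$. We take $2\ell$ {\it
main} rounds, numbered from $0$ and arranged in {\it epochs} $j=0,\dots,59$ of
$2L$ consecutive rounds each. The other $z/2-2$ rounds are {\it extra}. Those
just before epoch $c$ form {\it intermission} $c$, except that half of the
rounds of intermission $0$, rounded down, are put after the last epoch. Steps
$1,2,3,N-2$ are also extra. For unit $U$ we choose $f$ so that main round $2U$
begins with step $f-1$.

Index the regular teams by $\Z_{4\ell}$, giving $q',p',q,p$ of unit $U$ the
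numbers $U$, $U+\ell$, $U+2\ell$, $U+3\ell$. Put
$\pi(y):=\{y+\ell,y+3\ell\}$, so that $\pi(y)=\pi(y+2\ell)$. When $y$ travels,
its unit offers $\pi(y)$. {\it Class} $X\in\Z_{240}$ consists of the teams
$XL+u$ with $0\le u<L$.

In an extra step of residue $r$ in intermission $c$, the travelers are the
teams of classes $w,\dots,w+59$, where $w=c+60(r-1)$. We call these classes the
{\it window} $w$. After the last epoch the formula holds with $c=60$, which
gives the same four windows per round as $c=0$. Steps $1,2,3,N-2$ have windows
$0,60,120,0$.

The step of residue $r$ in main round $i$ gets the {\it position}
$\varphi=i+2\ell r\in\Z_{8\ell}$. By the table of roles, team $x$ travels
exactly at the positions $2x,2x+1,\dots,2x+2\ell-1$, except that $2x$ is
omitted for $0\le x<2\ell$ (these are the steps $f-1$ and $f$). The {\it
period} of a position is $\theta=\lfloor\varphi/(2L)\rfloor\in\Z_{240}$. Thus
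period $j+60r$ consists of the steps of residue $r$ in epoch $j$. The $L$ even
positions of a period form a {\it track}, and so do its $L$ odd positions.

A {\it cell} is an ordered couple $(x,y)$ with $y=x+\delta$ and
$|\delta|<\ell$. It stands for the visit $x\to\pi(y)$, and we put it at position
\begin{equation}\label{position}
 2x+\ell+\delta=2y+\ell-\delta .
\end{equation}
The cells with first entry $x$ take $x$ once to each regular pair but its own.
By (\ref{position}), the cells at a position use each traveler and each offer
once, with one exception: for $2\ell\le x<4\ell$, the traveler $x$ and the
offer $\pi(x)$ are left over at position $2x$.

A cell $(x,x)$ is a visit within a unit, which only $q$ and $q'$ need. We
delete it for $p$ and $p'$, and keep it for $q'$. Team $x=q$ makes this visit
at either position $2x$ or position $2x+\ell$; we shall make this choice once
for each of the $60$ classes of teams $q$. A position where $x$ and $\pi(x)$
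are now unmatched is an {\it opening} of $x$. The teams $q',p',q,p$ have
$0,1,1,2$ openings, respectively. As $x$ runs through class $X$, the positions
$2x$ fill the even track of period $X$, and the positions $2x+\ell$ fill that
of period $X+30$.

\subsection{Patterns of the helpers}

A helper has a fixed phase throughout the slots of an epoch. With phase $\rho$
it travels in the steps of residue $\rho+2$. The home games of a helper pair
are grouped into offers as follows. With phases $(\rho,\rho)$ the pair is
offered twice in each step of residue $\rho$, once in each order. With
$(\rho,\rho+1)$ it is offered at residues $\rho$ and $\rho+1$. With
$(\rho,\rho+2)$ it is offered at residues $\rho+1$ and $\rho+3$.

Define signs on the periods $0\le\theta<240$, read cyclically, by
\[
 \sigma_1(\theta)=(-1)^{\lfloor\theta/4\rfloor},\quad
 \sigma_2(\theta)=\sigma_1(\theta+2),\quad
 \eta_1(\theta)=(-1)^{\lfloor\theta/120\rfloor},\quad
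 \eta_2(\theta)=(-1)^\theta\eta_1(\theta).
\]
Then $\sigma_i(\theta+4)=\sigma_i(\theta+60)=-\sigma_i(\theta)$ and
$\eta_i(\theta+120)=-\eta_i(\theta)$. The four sets $\{\sigma_i=\varepsilon\}$
are the {\it pair types}. The sixteen sets
$\{\sigma_i=\varepsilon,\ \eta_{i'}=\varepsilon'\}$ are the {\it team types}. A
team type contains one period of each epoch, and a team of that type is given
the phases that make it travel in those periods. Two teams of types
$\{\sigma_i=-\varepsilon,\ \eta_{i'}=1\}$ and
$\{\sigma_i=-\varepsilon,\ \eta_{i'}=-1\}$ have phases differing by two. We
always pair typed teams in this way. Such a pair is offered exactly in the
periods of the pair type $\{\sigma_i=\varepsilon\}$.

A crew has four teams of each of the four team types given by $\sigma_1$ and
$\eta_1$. The core has $16m$ teams of every team type, hence $32m$ pairs of
every pair type. Its other $6k$ teams form {\it sextets}, whose three pairs
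have phases $(j,j+1)$, $(j+3,j)$ and $(j+2,j+2)$ in epoch $j$. At residues
$j,j+1,j+2,j+3$, a sextet has $2,1,2,1$ travelers and equally many offers. So
in a step of period $\theta$ the core has the same number $\lambda_\theta$ of
travelers and of offers, where $\lambda_\theta-64m\in\{k,2k\}$ and
$\sum_{r=0}^3\lambda_{j+60r}=z_0$.

In the next two subsections we select cells and give each an extra step and a
{\it label} $(v,S)$, made of a helper $v$ and a helper pair $S$. The intention
is to replace $x\to\pi(y)$ by $x\to S$ and $v\to\pi(y)$, and to play
$x\to\pi(y)$ in the extra step. We write $u\oplus e$ for $(u+e)\bmod L$.

\subsection{Cells of a crew}

Each crew has its own {\it shift} $e\in\{1,\dots,L-1\}$ and selects the cells
\[
 \bigl(XL+u,\ (X+D)L+(u\oplus e)\bigr),\qquad
 X\in\Z_{240},\ \ 0\le u<L,\ \ D\in\{\pm2,\pm3,\pm5,\pm6\}.
\]
Such a cell has position $(2X+D+60)L+u+(u\oplus e)$. As $L$ is odd, a position
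determines $u$ and then the parity of $D$, and each $D$ of that parity
determines $X$. So every position holds four selected cells.

The values of $D$ split into the couples $(-6,2),(-5,3),(-3,5),(-2,6)$. With
$x$ fixed, or with $y$ fixed, the two cells of a couple are four periods apart.
Hence every $x$ and every $y$ has four selected cells for each value of
$\sigma_1$. The cells of $y$ and of $y+2\ell$ are $120$ periods apart, so every
regular pair $\pi(y)$ has four selected cells in each team type of the crew.

For a pair type of the crew, the selected cells thus form a $4$-regular
bipartite multigraph between the positions of that type and the teams $x$.
Split it into four perfect matchings, and label them with the four pairs of
that type. For each team type, do the same between its positions and the
regular pairs $\pi(y)$. At every position, each traveler and each offer of the
crew now occurs in one label. Each pair of the crew occurs once with each $x$,
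and each team of the crew occurs once with each regular pair.

Crew number $b$ gets eight extra rounds, one for each $D\in\{2,3,5,6\}$ and
$c\in\{b,b+D\}$, placed in intermission $c\bmod60$. For this round, match class
$X$ with class $X+D$ whenever $(X-c)\bmod2D<D$. Since $2D$ divides $60$, each
window of the round is a union of matched classes. To its step we assign the
selected cells between its matched classes, in both directions. They use each
traveler and each offer of the step once, and each selected cell gets exactly
one step.

\subsection{Cells of the core}

The core gets the remaining $z_0/2-2$ extra rounds: $128m/60$ in every
intermission, and $3k-2$ more in intermission $0$. It also gets steps
$1,2,3,N-2$. We first plan at the level of classes. In this subsection, $O(1)$
is independent of $m$, $B$ and $L$.

For each extra step of the core we shall choose a permutation of its window,
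with all entries of the form $(X,X+2a)$, $|a|\le4$. Each entry is called a {\it
stream} and is given the period $X+a+30$. In addition, each track of openings
of a class $X$ counts as a {\it forced} stream $(X,X)$, with its actual period
$X$ or $X+30$. A class lies in one window of every extra round. Steps
$1,2,3,N-2$ and the forced streams together contribute two more streams for
each class. So each class is the first entry of $z_0/2$ streams and the second
entry of $z_0/2$ streams. Put $\omega_a=2$ for $|a|\le3$ and
$\omega_{\pm4}=1$; these weights sum to $16$.

\begin{lemma}\label{plan}
Let $m$ be a large multiple of $52\cdot54\cdot56\cdot58\cdot60$. The
permutations and the choices for the teams $q$ can be made so that each period
$\theta$ has $2\lambda_\theta$ streams, and each $(X,X+2a)$ with $|a|\le4$
occurs $8m\omega_a+O(1)$ times.
\end{lemma}

\begin{proof}
For each window, form a symmetric matrix indexed by its classes. Its entry
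$(X,X+2a)$ is $8m\omega_a/(60-2|a|)$ for $0<|a|\le4$, and its other
off-diagonal entries are zero. Choose the diagonal so that all line sums are
$128m/60$. The diagonal entries exceed $m/10$, because
\[
 8\left(\tfrac4{58}+\tfrac4{56}+\tfrac4{54}+\tfrac2{52}\right)<2.03,
 \qquad \tfrac{128}{60}>2.13 .
\]
Classes $X$ and $X+2a$ share $60-2|a|$ windows. So $(X,X+2a)$ occurs
$8m\omega_a$ times in all; for $a=0$ this follows from the line sums. These
matrices give each period $128m$ streams. For each remaining step of the core,
add an identity matrix to the matrix of its window. Make the choices for $q$
arbitrarily.

Let $\xi_\theta$ be $2\lambda_\theta$ minus the present number of streams of
period $\theta$. The vector $\xi$ does not depend on $m$, and
$\sum\xi_\theta=120z_0-240\cdot z_0/2=0$. Modulo $30$ we have
$\sum2\lambda_\theta\theta\equiv2z_0\sum_{j<60}j\equiv0$. The values $a$ of all
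streams sum to zero by symmetry, so their periods sum to
$(z_0/2)\sum_{X<240}X\equiv0\pmod{30}$. Hence $30$ divides
$\sum\theta\xi_\theta$. Reversing the choice for one class of teams $q$ changes
this sum by $\pm30$, and at least $30$ classes give the same sign. After at
most seven reversals we have $\sum\theta\xi_\theta\equiv0\pmod{240}$.

Let $\mathbf e_\theta$, $\theta\in\Z_{240}$, be the unit vectors. Modulo the
integer span of the vectors
$\mathbf e_\theta-2\mathbf e_{\theta+1}+\mathbf e_{\theta+2}$, we have
$\mathbf e_\theta\equiv\mathbf e_0+\theta(\mathbf e_1-\mathbf e_0)$ and
$240(\mathbf e_1-\mathbf e_0)\equiv0$. Thus $\xi$ lies in this span, with
coefficients $O(1)$. In a window containing $X$ and $X+2$, add one to entries
$(X,X)$ and $(X+2,X+2)$, and subtract one from $(X,X+2)$ and $(X+2,X)$. This
preserves line sums and changes the period counts by
$\mathbf e_{X+30}-2\mathbf e_{X+31}+\mathbf e_{X+32}$. So $O(1)$ such moves and
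their inverses make $\xi$ zero. For large $m$ the matrices stay nonnegative,
and K\H{o}nig's theorem splits them into the permutations.
\end{proof}

Divide the streams of each period $\theta$ between its two tracks, with
$\lambda_\theta$ in each. Put the forced streams in the even track, and split
the copies of each $(X,X+2a)$ evenly up to $O(1)$.

\begin{lemma}\label{labels}
For large $m$, the streams $(X,Y)$ can be given labels $(v,S)$ from the core
with the following properties. In each track, every traveler and every offer of
the core occurs once. Every core pair occurs once with each $X\in\Z_{240}$.
Every core team occurs once with each value of $Y$ modulo $120$.
\end{lemma}

\begin{proof}
The two components of the labels are assigned separately. The {\it column} of a
stream is $X\in\Z_{240}$ when we assign pairs, and $Y\bmod120$ when we assign
teams. For a track $R$ of period $\theta$ and a column $C$, put
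$W(R,C)=\omega_a$ if $\theta-30-C\equiv a$ with $|a|\le4$, and $W(R,C)=0$
otherwise. The congruence is modulo $240$ for pairs and modulo $120$ for teams.
Track $R$ has $4mW(R,C)+O(1)$ streams of column $C$.

We start with the sextets. Their phases rise by one per epoch. So in a run
$\{4i,\dots,4i+3\}$ of periods, a sextet pair has two offers and must be placed
four times, once per offer and track. Use once each of the four columns $C$
with $C+30$ in the run. A sextet team travels in one period of the run and in
one period of its translate by $120$. It is placed in these four tracks in the
same way. In all cases $|a|\le3$, so enough streams are available.

The numbers of unlabeled streams now form a matrix $4mW+E$. The entries of $E$
are $O(1)$, and they are nonnegative where $W=0$. Its line sums vanish, since
both $4mW$ and $4mW+E$ have row sums $64m$, and column sums $128m$ for pairs or
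$256m$ for teams.

For a type $K$, let $W_K$ be the restriction of $W$ to the tracks of $K$. It is
a square matrix with row sums $16$. Its column sums are also $16$: the weights
$\omega_a$ give total weight two to each residue modulo $8$, four residues have
the required value of $\sigma_i$, and each period has two tracks. For a team
type we also use that exactly one of $\theta,\theta+120$ has the required value
of $\eta_{i'}$. Put $\mu=2m$ for pairs and $\mu=m$ for teams. Then
$\sum_K\mu W_K=4mW$, and the core has $16\mu$ members of each type.

We claim that $E=\sum_KE_K$, where the integer matrix $E_K$ is supported on the
tracks of $K$, has zero line sums and entries $O(1)$, and is nonnegative where
$W=0$. First give each row of $E$ to one type containing its track. Only the
column sums remain to be corrected, and we treat $C=0,1,\dots$ in turn. The
tracks $R$ of periods congruent to $C+27,\dots,C+34$ have $W(R,C)>0$ and
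$W(R,C+1)>0$. If two types $K,K'$ share such a track, we may move one unit from
$(R,C)$ to $(R,C+1)$ in $E_K$, and one unit back in $E_{K'}$.

This sharing relation connects all types. Indeed, every type contains one of
the listed periods. One of $\sigma_1,\sigma_2$ agrees on $\theta$ and
$\theta+1$. One of $\eta_1,\eta_2$ agrees on $\theta$ and $\theta+1$, and the
other on $\theta$ and $\theta+121$. Hence $\theta$ and $\theta+1$ lie in a
common type, and for teams so do $\theta$ and $\theta+121$.

The sums of column $C$ add up to zero over all types, so $O(1)$ moves make each
of them zero. The last column needs no correction, because all row sums are
zero. This proves the claim. For large $m$, the matrix $\mu W_K+E_K$ is
nonnegative with line sums $16\mu$. Split it into permutation matrices, one for
each member of type $K$, and label the streams accordingly.
\end{proof}

Now fix $m$. From here on, {\it bounded} means bounded independently of $B$ and
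$L$. Give the unforced streams distinct bounded shifts $e\ge1$, each with the
parity of its track. The crews receive further distinct shifts, and we take $n$
so large that $L$ exceeds all shifts.

An unforced stream $(X,Y)$ selects the $L$ cells $(XL+u,\ YL+(u\oplus e))$.
They inherit its label and its extra step. As the shifts are distinct and
nonzero, no cell is selected twice and no cell $(x,x)$ is selected. If the
stream has period $\theta$ and $u<L-e$, then by (\ref{position}) the cell is at
position $2L\theta+2u+e$, which is in the track of the stream. The other $e$
cells are called {\it wrapped}, and the $e$ positions of the track not reached
by $u<L-e$ are the {\it gaps} of the stream. Openings inherit the labels of
their forced streams.

\subsection{Inserting the helpers}\label{insert}

At an opening of $x$ with label $(v,S)$, schedule $x\to S$ and $v\to\pi(x)$. A
selected cell $(x,y)$ with label $(v,S)$ is treated in one of two ways.
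\begin{center}
\begin{tabular}{l|ll}
 & at its position & in its extra step\\ \hline
{\it moved} & $x\to S$, \ $v\to\pi(y)$ & $x\to\pi(y)$\\
{\it kept} & $x\to\pi(y)$ & $x\to S$, \ $v\to\pi(y)$
\end{tabular}
\end{center}
We keep the wrapped cells and move all other selected cells, apart from the
repairs below. Their number is bounded, so for large $B_0$ each repair can use
crews that no other repair uses.

\smallskip\noindent
(R1) For each gap of a stream with label $(v,S)$, take a crew cell at that
position, with label $(v_0,S_0)$. Keep this cell, and schedule $v\to S_0$ and
$v_0\to S$ at the position.

\smallskip\noindent
(R2) For each wrapped cell $(x,y)$ with label $(v,S)$, take cells $(x,y_1)$ and
$(x_2,y)$ of two crews, with labels $(v_1,S_1)$ and $(v_2,S_2)$. Keep both, and
schedule $v_1\to S_1$ and $v_2\to S_2$ at their respective positions. In the
extra steps of $(x,y)$, $(x,y_1)$ and $(x_2,y)$, in this order, rearrange the
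six visits as
\[
 \{x\to S_1,\ v_2\to\pi(y)\},\qquad
 \{x\to S,\ v_1\to\pi(y_1)\},\qquad
 \{x_2\to S_2,\ v\to\pi(y)\}.
\]

Now every traveler and every offer of a main step is matched exactly once. The
same holds for the regular teams in every extra step. Every label has
$v\notin S$, since $v$ travels when $S$ is offered. It follows that the
boundedly many games between helpers in (R1) and (R2) involve distinct couples
of teams. It also follows that no helper takes part in two visits of one extra
step, which is the purpose of (R2).

Call an extra step {\it exceptional} if it involves helpers. There are
boundedly many, and each involves boundedly many helpers. The slots of an
epoch, or of an exceptional step, form a {\it fixed interval}. The other slots
form the {\it free intervals}. Each intermission has at least
$\lfloor B/60\rfloor$ rounds, and the contents of extra steps with the same
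window may be permuted freely. We use this to spread the exceptional steps out,
so that every fixed interval lies between two free intervals and every free
interval has length $\Omega(B)$.

\subsection{Games between helpers}\label{complete}

Call two helpers a {\it fresh} couple if no game between them has been
scheduled. Until the last paragraph of this subsection, each helper lies in
boundedly many couples that are not fresh. So for large $B_0$, fresh couples
contain a perfect matching between any two disjoint sets of the same size
$\Omega(z)$, by Hall's theorem. They therefore also contain one on any set of
even size $\Omega(z)$.

\paragraph{Fixed intervals}
Only the first and last slots of a fixed interval are incomplete. In such a
slot, the helpers who already have a game are equally many at home and away. In
an epoch, the phases put $z/2$ helpers at home, and at least $4B$ helpers on
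each side have no game yet. In an exceptional step, divide the helpers without
a game equally into home and away teams. In both cases, complete the slot by a
fresh matching between the two sides.

Each helper has $8\ell$ games with regular teams, all in fixed intervals. The
games between helpers scheduled so far thus form a simple $h$-regular graph
$H$, where $8\ell+h$ is the number of fixed slots. An epoch has $8L+1$ slots,
so $h$ is $60$ plus twice the number of exceptional steps. It is even and
bounded.

\paragraph{Return games}
By Vizing's theorem, $H$ has a proper edge coloring with $h+1$ colors.
Exchanging colors along alternating paths makes the class sizes differ by at
most one. Each color then misses an even number $\Omega(z)$ of helpers, and we
extend it to a perfect matching by fresh couples. Every helper misses exactly
one color, so the added couples form one perfect matching. The return games of
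$H$ and both games of the added couples therefore fill $h+2$ slots, which we
call {\it single} slots.

Add boundedly many fresh perfect matchings, each played in two single slots
with opposite venues. The number $2(z-1)-h$ of free slots is even, so we can
make the number of single slots congruent to it modulo $4$, and at least three
times the number of free intervals. Give each free interval a number of single
slots congruent to its length modulo $4$. Place them so that they cut it into
{\it pieces} whose lengths are multiples of four and at least eight.

\paragraph{Blocks}
Cut the pieces into {\it blocks} of four slots. We fill a block by the standard
device of orienting even cycles (see de Werra, 1981). Take two disjoint perfect
matchings $F_1,F_2$ of the helpers, and let $A$ be one side of a bipartition of
$F_1\cup F_2$. Play $F_1,F_2,F_1,F_2$, with pattern HAAH for the teams of $A$
and AHHA for the others. Each of these couples then meets once at each venue.

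For the first block of a piece, let $A$ be the $z/2$ helpers who are away in
the preceding slot. For the last block, use the following slot. If there is no
such slot, take any $z/2$ helpers. Choose fresh $F_1,F_2$ between $A$ and its
complement.

The couples that are still fresh form a regular graph of degree $z-O(1)$. All
other couples have both their games, so this degree is twice the number of
empty blocks. Chetwynd and Hilton (1985) proved that a regular simple graph of
even order $z$ and degree at least $6z/7$ splits into perfect matchings. We
fill each empty block with two of these matchings. This completes the schedule.

\section{ANALYSIS OF ALGORITHM}

We check that the schedule is feasible, and then prove the bounds of
Theorem~\ref{main}.

\paragraph{Feasibility}
Every team has one game in each slot, by Sections~\ref{insert}
and~\ref{complete}. Each required visit between regular teams occurs once,
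either where Section~\ref{circle} put it or in an extra step. With the local
games, these visits give all games between regular teams. By the labeling of
the crews and Lemma~\ref{labels}, each regular team visits each helper pair
once, and each helper visits each regular pair once. The repairs change only
the steps in which these visits occur. Section~\ref{complete} gives each couple
of helpers one game at each venue. So we have a double round-robin tournament.

Regular teams satisfy C1 by their phases and Fig.~\ref{unit}. A helper
satisfies it inside every fixed interval and every block. A block begins and
ends with HA or AH, so two adjacent blocks cause no violation. Where a block
adjoins a fixed interval or a single slot, every helper changes between home
and away. Hence C1 holds throughout.

For C2, consider two helpers first. Either their games are two slots apart in a
block, or one of the games is in a single slot, whose neighboring slots use
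other couples.

Next consider two teams with a local game. Partners meet in slots $f$ and $N$,
which are not consecutive. In each other local game, a team of $Q$ hosts a team
of $P$. Fig.~\ref{unit} shows that in the neighboring slots this host is at
home or plays its partner, so the return game is not there.

In the remaining case, both games belong to visits and at least one of the two
teams is regular. Suppose that $u$ plays at $x$ in slot $t$, and $x$ at $u$ in
slot $t+1$. The first game must end a visit and the second must begin one. So
$x$ is a second host who is away in the next slot, and $u$ is a first host who
was away on a visit in the previous slot. But a regular second host is always
at home in the next slot. A regular first host was at home in the previous
slot, except for $p'$ in slot $1$ and for $p$ in slot $f+1$, whose previous
game is local. Thus neither $x$ nor $u$ is regular, a contradiction.

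\paragraph{Approximation ratio}
By C1, every visit is a whole trip. The teams $q$ and $q'$ of a unit therefore
follow their ideal itineraries. Team $p$ has one trip to $q$ and one to $q'$
and $p'$, in place of its ideal trips to $p'$ and to $Q$. Its surplus is
\[
 (2d_{pq}+d_{pq'}+d_{q'p'}+d_{p'p})-(2d_{pp'}+d_{pq}+d_{qq'}+d_{q'p})
 =\gamma(P,Q).
\]
Team $p'$ has one trip to $q'$ and one to $q$ and $p$, and its surplus is also
$\gamma(P,Q)$. A helper $v$ makes ideal trips to all regular pairs. Its other
trips have total length at most $2\sum_ud_{vu}$, the sum being over the other
helpers $u$. So its surplus is at most the sum of its distances to the helpers
other than its partner. As $z$ is at most an absolute constant, (\ref{helpers})
shows that the tournament has length at most
\begin{equation}\label{total}
 \LB+2\Gamma+O(\Delta/n^2).
\end{equation}

We estimate $\Gamma$ in two ways. First, $\gamma(P,Q)\le d(P,Q)/2$ by the
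choice of names, and the values $d(P,Q)$ sum to at most $\Delta/2$. A uniformly
random perfect matching on the regular pairs contains a given edge with
probability $1/(2\ell-1)$. Hence
\begin{equation}\label{average}
 2\Gamma\le\frac{\Delta}{4\ell-2}=\frac{\Delta}{n-z-2}
 =\frac{\Delta}{n}+O(\Delta/n^2).
\end{equation}
Second, $d_{p'q'}\le d_{p'p}+d_{pq}+d_{qq'}$ shows that
$\gamma(P,Q)\le2d_{pq}$ for every choice of $p\in P$ and $q\in Q$. Pick one
team from each regular pair, and shortcut a shortest Hamilton cycle to these
$2\ell$ teams. The resulting even cycle contains a perfect matching of length
at most $\tau/2$. Therefore
\begin{equation}\label{tour}
 2\Gamma\le2\tau .
\end{equation}
Inequalities (\ref{total})--(\ref{tour}) give the length bound of
Theorem~\ref{main} for all $n$ above an absolute constant $n_0$. For
$n\le n_0$ we find an optimal tournament by enumeration, as Imahori (2021) does
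for small $n$. Its length is at most $2\Delta\le\LB+n_0^2\Delta/n^2$, so the
bound holds in this case too.

Since the optimum is at least $\LB\ge\Delta$, the ratio is at most
$1+\min\{1/n,\ 2\tau/\Delta\}+O(1/n^2)$. (If $\Delta=0$, every feasible
tournament is optimal.) In a Euclidean space of fixed dimension $b$, any $n$
points of diameter $D$ have a tour of length $O(n^{1-1/b}D)$ (Few, 1955). If
$D=O(\Delta/n^2)$, this gives $\tau/\Delta=O(n^{-1-1/b})$.

The two minimum weight matchings and the choice of helpers take $O(n^3)$ time.
The rest of the construction does not depend on the distances. It solves
problems of constant size, splits a constant number of $4$-regular bipartite
multigraphs with $O(n)$ edges, and writes $O(n^2)$ games. This proves
Theorem~\ref{main}.

\section{CONCLUSIONS AND FUTURE WORK}

For metric TTP(2) we obtained the ratio $1+1/n+O(1/n^2)$ for both parities of
$n/2$. Up to $O(\Delta/n^2)$, the surplus of the whole league over the
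independent lower bound is also at most two traveling salesman tours. The
worst-case ratio of the optimum to this lower bound lies between
$1+(5/6-o(1))/n$ and $1+(1+o(1))/n$.

Determining the exact coefficient is left open. By Theorem~\ref{gap}, a
guarantee with a coefficient below $5/6$ on all metric instances would need a
stronger lower bound. It would also be useful to complete the schedule of the
units with far fewer helpers, so that the method applies to leagues of
realistic size.

\section*{REFERENCES}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Campbell, R.~T. and Chen, D.~S. (1976). A minimum distance basketball
scheduling problem. {\it Management Science in Sports}, 15--26.
\item Chetwynd, A.~G. and Hilton, A.~J.~W. (1985). Regular graphs of high
degree are 1-factorizable. {\it Proc. London Math. Soc.} (3) 50, 193--206.
\item D\'enes, J. and Keedwell, A.~D. (1974). {\it Latin Squares and Their
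Applications}. Academic Press.
\item de Werra, D. (1981). Scheduling in sports. {\it Annals of Discrete
Mathematics} 11, 381--395.
\item Easton, K., Nemhauser, G. and Trick, M. (2001). The traveling tournament
problem: description and benchmarks. {\it Proc. CP 2001}, 580--584.
\item Few, L. (1955). The shortest path and the shortest road through $n$
points. {\it Mathematika} 2, 141--144.
\item Imahori, S. (2021). A $1+O(1/n)$ approximation algorithm for TTP(2).
arXiv:2108.08444.
\item Kanaya, Y. and Takazawa, K. (2023). A faster deterministic approximation
algorithm for TTP-2. arXiv:2310.02592.
\item Thielen, C. and Westphal, S. (2012). Approximation algorithms for TTP(2).
{\it Math. Methods Oper. Res.} 76, 1--20.
\item Van Bulck, D., Yang, F., Goossens, D. and Trick, M. (2026). The traveling
tournament problem: an overview. arXiv:2609.03612.
\item Xiao, M. and Kou, S. (2016). An improved approximation algorithm for the
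traveling tournament problem with maximum trip length two. {\it Proc. MFCS
2016}, 89:1--89:14.
\item Zhao, J. and Xiao, M. (2021). The traveling tournament problem with
maximum tour length two: a practical algorithm with an improved approximation
bound. {\it Proc. IJCAI 2021}, 4206--4212.
\item Zhao, J. and Xiao, M. (2022). Practical algorithms with guaranteed
approximation ratio for TTP with maximum tour length two. arXiv:2212.12240.
\end{list}

\end{document}
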